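\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\F{\mathbb F}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cJ{\mathcal J}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Matched Hamming Metric of Cubic Length\\ for the $Z$-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firer and Walker proved that maximum likelihood decoding on the
$n$-fold $Z$-channel is nearest neighbor decoding for some metric, when
ties between codewords of likelihood zero are disregarded. We show that
this metric can be taken to be the Hamming distance between explicit
binary images of the words, of length less than $16n^3$, and that this
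length is optimal up to a factor $O(\log^5 n)$. For a fixed binary
asymmetric channel with crossover probabilities $0<p<q<\frac12$, the
optimal length is instead $2^{n+o(n)}$. We also determine all
memoryless channels, with a common finite input and output alphabet,
for which polynomial length is possible.
\end{abstract}

\section{Introduction}

On the binary symmetric channel (BSC), a codeword is most likely to
have produced the received word exactly when it is closest to that word
in the Hamming metric. A metric is said to be \emph{matched} to a
channel if maximum likelihood (ML) decoding and nearest neighbor
decoding agree in this way for every code. For channels other than the
BSC a matched metric may exist and yet bear little resemblance to the
Hamming metric.

The question we consider is whether the Hamming metric can still be
used after a change of coordinates. We look for a map $\varphi$ from
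words of length $n$ to binary words of length $N$ such that the Hamming
distance between $\varphi(x)$ and $\varphi(y)$ is a matched metric. We
call such a map a \emph{Hamming model} of length $N$, and we want $N$
to be small.

The notion of matching is due to Massey \cite{Massey}. It was studied
for the Lee metric by Chiang and Wolf \cite{ChiangWolf} and for
additive metrics by S\'eguin \cite{Seguin}. Firer and Walker \cite{FW}
dropped additivity, and their main theorem is that the $n$-fold
$Z$-channel has a matched metric for every $n$. Their proof builds a
$2^n\times2^n$ distance matrix by induction, and secures the triangle
inequality by squeezing the nonzero distances into a short interval.
They conjectured that every binary asymmetric channel (BAC) has a
matched metric too. This was proved in a weaker sense by Poplawski
\cite{Poplawski} and in full by Qureshi \cite{Qureshi}, who also
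suggested looking for matched metrics that are easy to compute.

The work closest to ours is that of D'Oliveira and Firer \cite{DF1}.
They show that every finite metric gives the same decoder as some
metric that embeds isometrically in a Hamming cube, so Hamming models
exist whenever matched metrics do. Their construction indexes blocks of
coordinates by the subsets of the underlying set, which here has $2^n$
points, so it gives no polynomial bound in $n$. In \cite{DF2} they
bound the least dimension for translation invariant metrics. In
general one cannot expect much: Bilu and Linial \cite{BL} show that
almost every ordering of the distances requires Euclidean dimension
proportional to the number of points.

We strengthen the theorem of Firer and Walker by giving a Hamming model
for the $Z$-channel in closed form, of length $O(n^3)$, and we prove
that the exponent $3$ cannot be lowered. We also settle the growth rate
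for the BAC. For fixed crossover probabilities $p=\Pr(1|0)$ and
$q=\Pr(0|1)$ with $0<q<\frac12$, the least length of a Hamming model is
\[
n^{3-o(1)}\ \text{ if } p=0,\qquad
2^{n+o(n)}\ \text{ if } 0<p<q,\qquad
n\ \text{ if } p=q,
\]
the last case being the classical one. Thus the two extreme channels
have short models, and no channel between them does.

The paper proceeds as follows. Section~\ref{models} gives the
definitions, including the convention on words of likelihood zero.
Section~\ref{Z} proves the upper and lower bounds for the $Z$-channel,
and Section~\ref{bac} treats the BAC. In Section~\ref{general} we
characterize the memoryless channels on a finite alphabet that have
models of polynomial length, and show that for all the others any
models must be exponentially long.

\section{Hamming models of channels}\label{models}

A \emph{channel} $W$ has a finite input and output alphabet $\cA$, with
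$|\cA|\ge2$, and we write $\Pr(a|b)$ for the probability of receiving
$a$ when $b$ is sent. The $n$-fold channel on $\cA^n$ is given by
$\Pr(x|y)=\prod_i\Pr(x_i|y_i)$. As in \cite{FW}, all channels are
assumed \emph{reasonable}: $\Pr(a|a)>\Pr(a|b)$ for $a\ne b$. Without
this no matched metric can exist. Define the \emph{cost}
\[
c(a,b)=\ln\frac{\Pr(a|a)}{\Pr(a|b)}\in[0,\infty],\qquad
c(x,y)=\sum_{i=1}^n c(x_i,y_i).
\]
The cost vanishes only when $x=y$, and ML decoding of $x$ minimizes
$c(x,y)$ over the codewords $y$. We write $d_H$ for the Hamming metric
and $[n]$ for $\{1,\dots,n\}$.

\begin{definition}
A metric $d$ on $\cA^n$ is \emph{matched} to the $n$-fold channel if
\begin{equation}\label{matched}
c(x,y)<c(x,z)\iff d(x,y)<d(x,z)
\end{equation}
whenever at least one of $c(x,y)$, $c(x,z)$ is finite. A \emph{Hamming
model of length $N$} is a map $\varphi:\cA^n\to\{0,1\}^N$ for which
$d(x,y)=d_H(\varphi(x),\varphi(y))$ is matched. We denote by $N_W(n)$
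the least length of a Hamming model, with $N_W(n)=\infty$ if there is
none.
\end{definition}

We make three comments. First, this is condition~(2) of \cite{FW},
which does not compare two words that both have likelihood zero. The
exception is needed for the $Z$-channel. If such words had to be
equidistant from the received word, then $x=011$, $y=001$, $z=110$
would give $d(x,y)=d(x,z)=d(z,y)>d(x,y)$.

Second, all other ties are preserved: if $c(x,y)$ is finite and
$c(x,y)\le c(x,z)$, then $d(x,y)\le d(x,z)$.

Third, \eqref{matched} forces $\varphi$ to be injective, so the metric
axioms never need checking. We often specify $\varphi(x)$ by its
support, and then
\[
d(x,y)=|\varphi(x)|+|\varphi(y)|-2|\varphi(x)\cap\varphi(y)|.
\]
For lower bounds we regard $\varphi(x)$ as a point of $\R^N$, and then
$d(x,y)=\|\varphi(x)-\varphi(y)\|^2$.

Costs are real numbers, while Hamming distances are integers. The
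following standard fact lets us pass from one to the other. (Compare
\cite{FT}; for the BAC, the parameters giving the same decoder are
determined exactly in \cite{QCRF}.)

\begin{lemma}\label{round}
For $\mu\in\R^r$ and $n\ge1$ there is $\mu'\in\Z^r$, with
$|\mu'_i|\le r!\,n^r$ for all $i$, such that $v\cdot\mu'$ and
$v\cdot\mu$ have the same sign (positive, negative or zero) for every
$v\in\{-n,\dots,n\}^r$.
\end{lemma}

\begin{proof}
For each such $v$, impose on $\nu\in\R^r$ the constraint $v\cdot\nu=0$
if $v\cdot\mu=0$, and $v\cdot\nu\ge1$ if $v\cdot\mu>0$. The resulting
polyhedron contains a multiple of $\mu$, and its constraint vectors
span $\R^r$, so it has a vertex. The vertex solves a nonsingular
$r\times r$ system with integer coefficients in $[-n,n]$ and right-hand
sides in $\{0,1\}$. Multiply it by the absolute value of the
determinant and apply Cramer's rule.
\end{proof}

\section{A Hamming model for the $Z$-channel}\label{Z}

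In the $Z$-channel a transmitted $0$ is always received correctly, and
a transmitted $1$ is received as $0$ with probability $q$, where
$0<q<1$. In this section and the next we identify $x\in\F_2^n$ with its
\emph{set of zeros} $X\subseteq[n]$. Then
\[
c(X,Y)=\begin{cases}(|X|-|Y|)\ln(1/q)&\text{if }Y\subseteq X,\\
\infty&\text{otherwise.}\end{cases}
\]
Our main theorem is the following.

\begin{theorem}\label{z-theorem}
For every $n\ge1$, the $n$-fold $Z$-channel has an explicit Hamming
model of length less than $16n^3$. Conversely, there is an absolute
constant $\gamma>0$ such that, for $n\ge2$, each of its Hamming models
has length at least $\gamma n^3/(\ln n)^5$.
\end{theorem}

The proof rests on two lemmas. The first is the construction. It
represents a set by values of the polynomial having that set as its
roots, a device familiar from set reconciliation \cite{MTZ}.

\begin{lemma}\label{lines}
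For every prime power $Q\ge2n$ there is an explicit map $\varphi$ from
the subsets of $[n]$ to $\{0,1\}^{nQ(Q+1)}$ such that
$d(X,Y)=d_H(\varphi(X),\varphi(Y))$ satisfies
\begin{align}
d(X,Y)&=2Q|X|-2|Y| &&\text{if } Y\subsetneq X,\label{in}\\
d(X,Y)&\ge 2Q|X|+Q &&\text{if } Y\not\subseteq X.\label{out}
\end{align}
\end{lemma}

\begin{proof}
Choose $2n$ distinct elements $a_1,\dots,a_n,t_1,\dots,t_n$ of $\F_Q$
and put $f_X(t)=\prod_{i\in X}(t-a_i)$. Set
$\Lambda_\emptyset=\emptyset$ and, for $|X|=k\ge1$,
\[
\Lambda_X=\{(i,\ u,\ a_ku+f_X(t_i)) : 1\le i\le k,\ u\in\F_Q\}
\subseteq[n]\times\F_Q^2 .
\]
So $\Lambda_X$ consists of one line of slope $a_k$ in each of the first
$k$ of $n$ affine planes. Define
\[
\varphi(X)=(X\times\F_Q)\sqcup\Lambda_X\ \subseteq\
([n]\times\F_Q)\sqcup([n]\times\F_Q^2).
\]
Since $|X\triangle Y|+|X|+|Y|=2|X\cup Y|$, we have
\[
d(X,Y)=2Q|X\cup Y|-2|\Lambda_X\cap\Lambda_Y|.
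\]

\textit{Case 1.} Suppose $|X|\ne|Y|$. Two lines of different slopes
meet in exactly one point, so
\[
d(X,Y)=2Q|X\cup Y|-2\min\{|X|,|Y|\}.
\]
If $Y\subsetneq X$ this is \eqref{in}. If $Y\not\subseteq X$ it is at
least $2Q(|X|+1)-2n$, which gives \eqref{out}.

\textit{Case 2.} Suppose $|X|=|Y|$ and $s=|Y\setminus X|\ge1$. In the
$i$th plane the two lines coincide if $f_X(t_i)=f_Y(t_i)$ and are
disjoint otherwise. As $f_{X\cap Y}(t_i)\ne0$, they coincide only if
$t_i$ is a root of $f_{X\setminus Y}-f_{Y\setminus X}$. This is a
difference of distinct monic polynomials of degree $s$, so it has at
most $s-1$ roots. Hence
\[
d(X,Y)\ge2Q(|X|+s)-2Q(s-1)=2Q|X|+2Q.\qedhere
\]
\end{proof}

The second lemma is a cubic instance of the linear programming bound
for spherical codes \cite{DGS}. We include the short proof.

\begin{lemma}\label{sphere}
Let $0<\eta\le1$ and $M\ge\eta^{-3}$. If $u_1,\dots,u_M$ are unit
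vectors in $\R^D$ with $\langle u_i,u_j\rangle\le\eta$ for $i\ne j$,
then $D\ge1/(2\eta^2)$.
\end{lemma}

\begin{proof}
Let $t_{ij}=\langle u_i,u_j\rangle$ and
$g(t)=(t-\eta)(t+2\eta)^2=t^3+3\eta t^2-4\eta^3$. We have
$g(t_{ij})\le0$ for $i\ne j$ and $g(1)\le2$, so
$\sum_{i,j}g(t_{ij})\le2M$. Now
$\sum_{i,j}t_{ij}^3=\|\sum_iu_i^{\otimes3}\|^2\ge0$. Also
$\sum_{i,j}t_{ij}^2\ge M^2/D$, because the Gram matrix has trace $M$
and rank at most $D$. Therefore $3\eta/D\le4\eta^3+2/M\le6\eta^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{z-theorem}]
For the upper bound, apply Lemma~\ref{lines} with $Q$ the power of $2$
satisfying $2n\le Q<4n$. The length is $nQ(Q+1)<16n^3$. Fix $X$. By
\eqref{in}, the distance from $X$ to a proper subset $Y$ lies in
$(0,2Q|X|]$ and is a strictly increasing function of $|X|-|Y|$. By
\eqref{out}, every word of infinite cost is at distance greater than
$2Q|X|$. So \eqref{matched} holds.

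For the lower bound, let $\varphi$ be a Hamming model of length $N$. By
decreasing $\gamma$ if necessary, we may assume that $n$ is large and
$N\le n^3$. Put $\rho(X)=d(X,\emptyset)$. Matching gives the following
properties.
\begin{enumerate}
\item[(Z1)] If $Y\subseteq X$, then $d(X,Y)\le\rho(X)$, and $d(X,Y)$
depends only on $X$ and $|Y|$.
\item[(Z2)] If $Y\not\subseteq X$, then $d(X,Y)>\rho(X)$.
\end{enumerate}
In particular $\rho(Y)<d(X,Y)\le\rho(X)$ when $Y\subsetneq X$. We shall
find many mutually orthogonal subspaces of $\R^N$, each containing a
spherical code to which Lemma~\ref{sphere} applies.

\textbf{Finding orthogonal subspaces:} Let $m=\lceil3\log_2n\rceil$ and
$L=\lfloor n/(2m)\rfloor$. For $0\le i\le L$ put $S_i=[2mi]$ and
$r_i=\rho(S_i)$, so that $1\le r_1<\dots<r_L\le n^3$. For $1\le i\le L$
let
\[
\cF_i=\{Y: S_{i-1}\subseteq Y\subseteq S_i,\ |Y|=2mi-m\}.
\]
Each $\cF_i$ has $M=\binom{2m}{m}\ge2^m\ge n^3$ members. Let $H_i$ be
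the affine hull of $\varphi(\cF_i)$, and let $V_i$ be the linear
subspace parallel to $H_i$.

At most one point of $H_i$ is equidistant from all of $\varphi(\cF_i)$,
since the difference of two such points both lies in $V_i$ and is
orthogonal to $V_i$. If $X\supseteq S_i$, then $\varphi(X)$ is
equidistant from $\varphi(\cF_i)$ by (Z1), and so is its orthogonal
projection to $H_i$. Thus all these $\varphi(X)$ project to the same
point $o_i\in H_i$. It follows that $V_j\perp V_i$ for $j>i$, and so
\begin{equation}\label{sumdim}
N\ge\sum_{i=1}^L\dim V_i.
\end{equation}

\textbf{Bounding the angles:} Let $2\le i\le L-1$, and let $R_i>0$ be
the common value of $\|\varphi(Y)-o_i\|^2$ for $Y\in\cF_i$. By (Z2),
two distinct members of $\cF_i$, or of $\cF_{i+1}$, are at distance
greater than $r_{i-1}$. The mean squared distance from a point to a
finite set is smallest at the centroid of the set, so
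\[
\frac1M\sum_{X\in\cF_{i+1}}\|\varphi(X)-o_i\|^2
\ \ge\ \frac1{2M^2}\sum_{X,X'\in\cF_{i+1}}d(X,X')
\ \ge\ \frac{r_{i-1}}2\Big(1-\frac1M\Big).
\]
On the other hand, for $X\in\cF_{i+1}$ and $Y\in\cF_i$, Pythagoras'
theorem and (Z1) give
\[
\|\varphi(X)-o_i\|^2+R_i=d(X,Y)\le\rho(X)\le r_{i+1}.
\]
Averaging over $X$, we obtain
\[
2R_i\le(1+\eta_i)\,r_{i-1},\qquad\text{where}\quad
\eta_i=2\Big(\frac{r_{i+1}}{r_{i-1}}-1\Big)+\frac1M .
\]
Hence the $M$ unit vectors $(\varphi(Y)-o_i)/\sqrt{R_i}\in V_i$, for
$Y\in\cF_i$, have pairwise inner products
\[
1-\frac{d(Y,Y')}{2R_i}\le1-\frac1{1+\eta_i}\le\eta_i .
\]

\textbf{Adding the dimensions:} The positive numbers
$\ln(r_{i+1}/r_{i-1})$, for $2\le i\le L-1$, have sum at most
$2\ln(r_L/r_1)\le6\ln n$. So at least half of them are at most
$12\ln n/(L-2)$. For these indices and for large $n$, the inequality
$e^t-1\le2t$ on $[0,1]$ gives
\[
\eta_i\le\eta:=\frac{49\ln n}{L-2}.
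\]
For large $n$ we also have $1/n\le\eta\le1$, so $M\ge\eta^{-3}$. By
Lemma~\ref{sphere} and \eqref{sumdim},
\[
N\ge\frac{L-2}{2}\cdot\frac1{2\eta^2}=\frac{(L-2)^3}{(98\ln n)^2}.
\]
Since $L\sim n/(6\log_2n)$, the theorem follows.
\end{proof}

The lower bound used only that $d$ is a squared Euclidean distance and
that $\ln(r_L/r_1)=O(\ln n)$. It therefore applies as well to matched
Euclidean metrics whose largest and smallest nonzero distances have
ratio at most $n^B$, with $\gamma$ now depending on $B$. We do not know
the least Euclidean dimension without this restriction, nor whether
some logarithmic factor can be saved in the upper bound.

\section{Binary asymmetric channels}\label{bac}

We now let $\Pr(1|0)=p$ and $\Pr(0|1)=q$, with $0<p<q<\frac12$. In
terms of sets of zeros,
\[
c(X,Y)=\alpha|Y\setminus X|+\beta|X\setminus Y|,\qquad
\alpha=\ln\frac{1-q}{p},\quad\beta=\ln\frac{1-p}{q}.
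\]
Here $\alpha>\beta>0$, since $q(1-q)>p(1-p)$ and $1-p>q$. These
channels lie between the $Z$-channel and the BSC, but they behave like
neither.

\begin{theorem}\label{bac-theorem}
Let $W$ be the BAC with fixed parameters $0<p<q<\frac12$. Then
$N_W(n)=2^{n+o(n)}$. More precisely, $N_W(n)\le n^3(2^n+4)$, and if
$\varphi:\F_2^n\to\R^N$ is any map for which
$\|\varphi(x)-\varphi(y)\|$ is a matched metric, then
$N\ge2^{n-o(n)}$.
\end{theorem}

For the proof we need a lemma about words of constant weight. For
$1\le k<m/2$, let $\cJ(m,k)$ be the set of $k$-subsets of $[m]$, with
distance $\partial(U,V)=|U\setminus V|$. Joining sets at distance $1$
gives the Johnson graph. We use the following classical facts
\cite[Section~9.1]{BCN}. The matrices whose $(U,V)$ entry depends only
on $\partial(U,V)$ form an algebra. It is spanned by the orthogonal
projections $E_0,\dots,E_k$ onto the eigenspaces of the transition
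matrix $T$ of the simple random walk on this graph. The eigenvalues and
their multiplicities are
\[
\lambda_j=1-\frac{j(m+1-j)}{k(m-k)},\qquad
\rank E_j=\binom mj-\binom m{j-1}\ge\frac1{m+1}\binom mj .
\]
The lemma says that in low dimension squared distances must keep
growing. It compares the displacements of a random walk at different
times, in the spirit of Ball's Markov type \cite{Ball}.

\begin{lemma}\label{johnson}
Let $\psi:\cJ(m,k)\to\R^N$ be such that, for each $U$, the quantity
$\|\psi(U)-\psi(V)\|^2$ is a strictly increasing function of
$\partial(U,V)$. Then this function, which we call $P$, does not depend
on $U$. Suppose further that $h$ is an integer with $1\le h\le k$,
\[
N<\frac1{m+1}\binom mh\qquad\text{and}\qquad\lambda:=\lambda_h>0.
\]
Then, for $1\le t<k$,
\begin{align}
P(t)&\ge t\lambda^tP(1),\label{linear}\\
P(t+1)&\ge(1+\lambda^t/t)(1-t^2/k)\,P(t).\label{growth}
\end{align}
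\end{lemma}

\begin{proof}
Write $P_U$ for the function belonging to $U$. Let
$U'=(U\setminus\{a\})\cup\{b\}$ be a neighbor of $U$, and let
$1\le t\le k$. Form $V$ from $U$ by deleting $t$ elements, including
$a$, and adding $t$ elements from outside $U\cup\{b\}$. This is
possible since $2k<m$. Then $\partial(U,V)=\partial(U',V)=t$, so
$P_U(t)=P_V(t)=P_{U'}(t)$. The graph is connected, and the first claim
follows.

Translate $\psi$ to have mean zero. Its Gram matrix is then
$G=-\frac12\Pi D\Pi$, where $D$ has entries $P(\partial(U,V))$ and
$\Pi=E_1+\dots+E_k$ is the projection onto the vectors of mean zero.
Hence $G=\sum_jg_jE_j$, and $g_j\ge0$ because $G$ is positive
semidefinite. As $\rank G\le N$, we have $g_j=0$ for all $j\ge h$.

Let $R(t)$ be the expected squared displacement of $\psi$ after $t$
steps of the walk, started from the uniform distribution. Then
\[
R(t)=2\binom mk^{-1}\tr(G-GT^t)=\sum_{j<h}w_j(1-\lambda_j^t),
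\]
where the $w_j\ge0$ do not depend on $t$. For $j<h$ we have
$\lambda\le\lambda_j\le1$, and therefore
$t\lambda^t(1-\lambda_j)\le1-\lambda_j^t\le t(1-\lambda_j)$. This gives
\[
R(t)\ge t\lambda^tR(1),\qquad
R(t+1)-R(t)=\sum_{j<h}w_j\lambda_j^t(1-\lambda_j)
\ge\frac{\lambda^t}{t}R(t).
\]
After $t\le k$ steps the walk is within distance $t$ of its start. It
is at distance exactly $t$ with probability
\[
\prod_{i=0}^{t-1}\Big(1-\frac ik\Big)\Big(1-\frac i{m-k}\Big)
\ge1-\frac{t^2}k .
\]
So $(1-t^2/k)P(t)\le R(t)\le P(t)$. Together with $R(1)=P(1)$, these
inequalities yield \eqref{linear} and \eqref{growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bac-theorem}]
\textbf{The upper bound:} By Lemma~\ref{round} there are integers
$0<\beta'<\alpha'\le2n^2$ such that
$c'(X,Y)=\alpha'|Y\setminus X|+\beta'|X\setminus Y|$ orders pairs of
words exactly as $c$ does. Let $\varphi(X)$ consist of $\alpha'+\beta'$
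copies of $X$, together with $(\alpha'-\beta')|X|$ further elements
used by no other word. For $X\ne Y$,
\begin{align*}
d(X,Y)&=(\alpha'+\beta')|X\triangle Y|+(\alpha'-\beta')(|X|+|Y|)\\
&=2c'(X,Y)+2(\alpha'-\beta')|X|.
\end{align*}
So $\varphi$ is a Hamming model. Its length is
$(\alpha'+\beta')n+(\alpha'-\beta')n2^{n-1}\le n^3(2^n+4)$.

\textbf{The lower bound:} Write $d(X,Y)=\|\varphi(X)-\varphi(Y)\|^2$,
which also satisfies \eqref{matched}. Put
$\theta=\beta/(\alpha+\beta)\in(0,\frac12)$. Choose an integer $K$ with
$(1-2\theta)K\ge2$ and let $\tau=\lceil\theta K\rceil$, so that
\[
\theta K\le\tau<\tau+1\le(1-\theta)K .
\]
Fix $0<\xi<\frac12$ and put $\epsilon=(1-2\xi)^{2\tau}/(2\tau)$. Choose
an integer $I\ge1$ with $(1+\epsilon)^I>(1+IK)^2$. None of these
constants depends on $n$, which we take to be large. For $0\le i\le I$
let $k_i=\lceil n/2\rceil-1-(I-i)K$. On $\cJ(n,k_i)$ the cost is
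$(\alpha+\beta)\partial$, so by Lemma~\ref{johnson} we have
$d=P_i(\partial)$ there, for an increasing function $P_i$.

For $i<I$, take $X$ and $Y$ with $|X|=k_i$, $|Y|=k_{i+1}$ and
$|X\setminus Y|=t$, where $0\le t\le\tau+IK$. Then
\[
\frac{c(X,Y)}{\alpha+\beta}=t+(1-\theta)K,\qquad
\frac{c(Y,X)}{\alpha+\beta}=t+\theta K .
\]
Apply \eqref{matched} once with $X$ as the received word and once with
$Y$. For $t=0$ we get
\begin{equation}\label{up}
P_i(\tau+1)\le d(X,Y)\le P_{i+1}(\tau),
\end{equation}
and for general $t$ we get
\begin{equation}\label{down}
P_{i+1}(t)\le d(X,Y)\le P_i(t+K).
\end{equation}

Let $h=\lceil\xi n\rceil$ and suppose that $N<\binom nh/(n+1)$. For
each $i$, the eigenvalue $\lambda_h$ of $\cJ(n,k_i)$ tends to
$(1-2\xi)^2$. So for large $n$, \eqref{growth} gives
$P_i(\tau+1)\ge(1+\epsilon)P_i(\tau)$. By \eqref{up},
\[
P_I(\tau)\ge(1+\epsilon)^IP_0(\tau).
\]
But \eqref{down} and the Euclidean triangle inequality give
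\[
P_I(\tau)\le P_0(\tau+IK)\le
\Big(\sqrt{P_0(\tau)}+IK\sqrt{P_0(1)}\Big)^2\le(1+IK)^2P_0(\tau).
\]
Since $P_0(\tau)>0$, this contradicts the choice of $I$. Hence
$N\ge\binom{n}{\lceil\xi n\rceil}/(n+1)$ for all large $n$. Letting
$\xi$ tend to $\frac12$ completes the proof.
\end{proof}

\section{Channels on larger alphabets}\label{general}

The $Z$-channel and the BSC have short models for different reasons.
We now show that, on any finite alphabet, these are the only two
reasons.

The \emph{error graph} of $W$ has vertex set $\cA$ and an arc from $a$
to $b\ne a$ whenever $c(a,b)<\infty$. We call $W$ \emph{acyclic} if
this graph has no directed cycle, cycles of length two included.
Equivalently, the letters can be ordered so that all errors go in the
same direction.

For $S\subseteq\cA$, let $\delta_S(a,b)$ be $1$ if $S$ separates $a$
from $b$, and $0$ otherwise. The nonnegative combinations of the
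$\delta_S$ form the \emph{cut cone}, and the metrics in this cone are
those that embed isometrically in $\ell_1$ \cite{DL}. We say that $W$
is \emph{of $\ell_1$ type} if there are a partition of $\cA$ into
classes and numbers $\mu_S\ge0$ such that
\[
c(a,b)=\begin{cases}\sum_S\mu_S\delta_S(a,b)&\text{if $a,b$ are in the
same class,}\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{dichotomy}
Let $W$ be a reasonable channel on a finite alphabet. If $W$ is acyclic
or of $\ell_1$ type, then $N_W(n)$ is bounded by a polynomial in $n$.
Otherwise there is $\epsilon>0$ such that
$2^{\epsilon n}\le N_W(n)\le\infty$ for all large $n$. The polynomial
and $\epsilon$ depend on $W$.
\end{theorem}

\begin{proof}
\textbf{Channels of $\ell_1$ type:} Apply Lemma~\ref{round} to
$(\mu_S)$, obtaining polynomially bounded integers $\mu'_S\ge0$. Put
\[
c'(x,y)=\sum_S\mu'_S\sum_{i=1}^n\delta_S(x_i,y_i)\ \le\
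B:=n\sum_S\mu'_S .
\]
Then $c'$ orders the pairs of finite cost exactly as $c$ does. Replace
each letter $a$ by $\mu'_S$ copies of the bit indicating whether
$a\in S$, for every $S$, followed by $B+1$ copies of the unit vector
indicating the class of $a$. The resulting Hamming distance equals
$c'(x,y)$ when $c(x,y)$ is finite, and exceeds $B$ otherwise. So it is
matched.

\textbf{Acyclic channels:} Label the letters $0,\dots,s$ so that
$c(a,b)<\infty$ implies $b\le a$. To a word $x$ attach the set
$X=\{(i,l):1\le l\le x_i\}\subseteq[n]\times[s]$, and call $|X|$ the
\emph{level} of $x$. If $y\ne x$ and $c(x,y)<\infty$, then the set $Y$
attached to $y$ is a proper subset of $X$.

Apply Lemma~\ref{round} to the list of finite costs $c(a,b)$, obtaining
integers $c'(a,b)\ge0$. Let $B$ be one more than $n$ times their
maximum, and put $c'(a,b)=B$ when $c(a,b)=\infty$. Extended additively
to words, $c'$ agrees with $c$ on every comparison occurring in
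\eqref{matched}.

Take disjoint sets $G_{ab}$ with $|G_{ab}|=B+s-c'(a,b)-b\ge0$. Put
$u(a)=\bigcup_bG_{ab}$ and $v(b)=\bigcup_aG_{ab}$, and pad each of
these sets with new elements of its own until all have the same size
$w=(s+1)(B+s)$. For a word $x$, let $u(x)$ and $v(x)$ be the
concatenations of the $u(x_i)$ and of the $v(x_i)$. Then
\[
|u(x)\cap v(y)|=n(B+s)-c'(x,y)-|Y|.
\]
Define $\varphi_1$ using one block of coordinates for each pair of
levels $j<k$. In that block $\varphi_1(x)$ is $u(x)$ if $x$ has level
$k$, is $v(x)$ if $x$ has level $j$, and is empty otherwise. The length
$N_1$ of $\varphi_1$ is polynomially bounded, and every $\varphi_1(x)$
has size $n^2sw$. Images of words of different levels can meet only in
the block belonging to those two levels. So there is a number $C$,
independent of $x$ and $y$, such that
\[
d_H(\varphi_1(x),\varphi_1(y))=C+2c'(x,y)+2|Y|
\qquad\text{whenever }|Y|<|X|.
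\]
Let $\varphi_0$ be the map of Lemma~\ref{lines} on the subsets of
$[n]\times[s]$, with $Q$ the least power of $2$ exceeding both $2ns$
and $N_1$. Let $\varphi(x)$ be the concatenation of $\varphi_0(X)$ and
$\varphi_1(x)$. If $Y\subsetneq X$, then \eqref{in} gives
\[
0<d(x,y)=2Q|X|+C+2c'(x,y)\le2Q|X|+N_1 .
\]
If $Y\not\subseteq X$, then $c(x,y)=\infty$, and $d(x,y)>2Q|X|+N_1$ by
\eqref{out}. Thus $\varphi$ is a Hamming model of polynomial length.

\textbf{All other channels:} Suppose that $W$ is not acyclic and that
no $\epsilon$ as in the statement exists. Then there are Hamming models
of length $N=2^{o(n)}$ along an infinite sequence of values of $n$. All
limits below are taken along this sequence. We show in four steps that
$W$ is of $\ell_1$ type.

\textit{Step 1: some arc is present in both directions.} If not, take a
directed cycle $a_0,\dots,a_{r-1}$, and let $x^{(i)}$ be the constant
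word with letter $a_i$. With indices modulo $r$, we have
$c(x^{(i)},x^{(i+1)})<\infty=c(x^{(i)},x^{(i-1)})$. So
$d(x^{(i)},x^{(i+1)})<d(x^{(i-1)},x^{(i)})$ for every $i$, which is
impossible. (This is the decision chain obstruction of \cite{FW}.) We
may therefore fix letters $a\ne b$ with
$\kappa:=c(a,b)+c(b,a)<\infty$.

\textit{Step 2: locally, distance is nearly proportional to cost.} Let
$m=\lfloor n/2\rfloor$ and $k=\lfloor m/3\rfloor$. Identify $\cJ(m,k)$
with the words $u\in\{a,b\}^m$ having $k$ letters $a$. For
$z\in\cA^{n-m}$ we have $c(uz,u'z)=\kappa\,\partial(u,u')$. So
Lemma~\ref{johnson} applies to $u\mapsto\varphi(uz)$ and gives a
function $P_z$. Put $\ell(z)=P_z(1)$, so that $1\le\ell(z)\le N$.

The least $h\ge1$ with $N<\binom mh/(m+1)$ is $o(n)$, and hence
$\lambda_h\to1$. By \eqref{linear} and the triangle inequality for
$d_H$,
\[
t\lambda_h^t\le P_z(t)/\ell(z)\le t .
\]
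So $P_z(t)/\ell(z)\to t$ for each fixed $t\ge0$, uniformly in $z$.

Now let $y\in\cA^n$ and $\sigma=c(uz,y)/\kappa$. If $\sigma\le k$, then
matching gives
$P_z(\lfloor\sigma\rfloor)\le d(uz,y)\le P_z(\lceil\sigma\rceil)$. If
$\sigma=\infty$, it gives $d(uz,y)>P_z(t)$ for all $t\le k$.
Consequently, for every constant $C$ and all sufficiently large $n$,
the following hold for all $u$, $z$ and $y$:
\begin{align}
\Big|\frac{d(uz,y)}{\ell(z)}-\frac{c(uz,y)}{\kappa}\Big|&\le2
&&\text{if }c(uz,y)\le C,\label{near}\\
\frac{d(uz,y)}{\ell(z)}&\ge C&&\text{if }c(uz,y)=\infty.\label{far}
\end{align}

\textit{Step 3: every arc is present in both directions.} Suppose that
$e,f\in\cA$ satisfy $c(e,f)<\infty=c(f,e)$. For $0\le i\le n-m$, let
$z_i$ consist of $i$ letters $e$ followed by $n-m-i$ letters $f$. Then
$c(uz_{i+1},uz_i)=c(e,f)$ and $c(uz_i,uz_{i+1})=\infty$. For any
constant $C\ge c(e,f)$ and all large $n$, \eqref{near} and \eqref{far}
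give
\[
C\,\ell(z_i)\le d(uz_i,uz_{i+1})\le
\Big(\frac{c(e,f)}\kappa+2\Big)\ell(z_{i+1}).
\]
Taking $C$ large enough, we get $\ell(z_{i+1})\ge2\ell(z_i)$ for every
$i$. Hence $N\ge2^{n-m}\ge2^{n/2}$, a contradiction.

\textit{Step 4: on each component the cost lies in the cut cone.} Let
$\mathcal B$ be a connected component of the error graph. Fix an
integer $r\ge1$. For $e\in\mathcal B$, let $z_e$ consist of $r$ letters
$e$ followed by $n-m-r$ letters $a$.

Suppose that $e$ and $f$ are adjacent, so that $c(e,f)$ and $c(f,e)$
are both finite. Fix $t$ and take $u,u'$ with $\partial(u,u')=t$.
Applying \eqref{near} from each end, we find that for large $n$ the
distance $\Delta=d(uz_e,u'z_f)$ satisfies
\[
\Big|\frac{\Delta}{\ell(z_e)}-t-\frac{r\,c(e,f)}\kappa\Big|\le2,
\qquad
\Big|\frac{\Delta}{\ell(z_f)}-t-\frac{r\,c(f,e)}\kappa\Big|\le2 .
\]
As $t$ may be arbitrarily large, $\ell(z_e)/\ell(z_f)\to1$. By
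connectedness the same holds for all $e,f\in\mathcal B$.

Fix $e_0\in\mathcal B$ and, for each $n$, a word $u\in\cJ(m,k)$. Define
\[
D_n(e,f)=\frac{\kappa\,d(uz_e,uz_f)}{r\,\ell(z_{e_0})}
\qquad(e,f\in\mathcal B).
\]
Being a positive multiple of a Hamming distance, $D_n$ lies in the cut
cone of $\mathcal B$. If $c(e,f)$ is finite, then \eqref{near} gives
\begin{equation}\label{limit}
\limsup_n|D_n(e,f)-c(e,f)|\le2\kappa/r .
\end{equation}
By the triangle inequality along paths in $\mathcal B$, all values of
$D_n$ therefore stay bounded. If $c(e,f)$ were infinite, \eqref{far}
would give $D_n(e,f)\to\infty$. So $c$ is finite on $\mathcal B$, and
\eqref{limit} holds for all pairs. Since $r$ is arbitrary, the
restriction of $c$ to $\mathcal B$ is in the closure of the cut cone.
The cone is finitely generated, hence closed, so this restriction is a
nonnegative combination of the $\delta_S$ with
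$S\subseteq\mathcal B$.

These $\delta_S$ vanish within every other component, and $c=\infty$
between different components. Adding the combinations over all
components shows that $W$ is of $\ell_1$ type.
\end{proof}

The theorem shows that even a channel matched to an additive metric may
have no short Hamming model.

\begin{example}
Let $\partial$ be the path metric of the complete bipartite graph
$K_{2,3}$. For large $t$ the matrix $(e^{-t\partial(a,b)})$ is close to
the identity, so there are positive numbers $\pi(a)$ for which
$\Pr(a|b)=\pi(a)e^{-t\partial(a,b)}$ defines a channel $W$ on the five
vertices. Its cost is $t\partial$, so $c$ is itself a matched metric at
every block length. However, $\partial$ is not in the cut cone
\cite{DL}. By Theorem~\ref{dichotomy}, $N_W(n)$ grows at least
exponentially.
\end{example}

\end{document}
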